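# A Short Proof of Optimal Value-Preserving Coresets for 1-Center in ℓ₁

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carmel, Guo, Jiang and Krauthgamer (ITCS 2025) proved that every finite set in $(\mathbb R^d,\ell_1)$ has a subset of $O(\epsilon^{-2}\log\frac1\epsilon)$ points whose 1-center value is within a factor $1+\epsilon$ of its own. We give a short, self-contained proof that also removes the logarithm. It combines minimax duality with a one-step recurrence for the 1-median cost of a random sample, and uses no concentration inequality or variance estimate. The resulting approximation factor is the best possible for every coreset size when the dimension is unrestricted. In that setting, the worst-case coreset size is $(2/\pi+o(1))/\epsilon^2$ as $\epsilon\to0$.

**Keywords and phrases** 1-center, 1-median, coresets, $\ell_1$ norm, random sampling

## 1 Introduction

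A basic way to measure how tightly a dataset is clustered is the radius of the smallest ball that contains it. Computing this radius is the 1-center problem. For large datasets, one would like the radius to be witnessed by a few input points, called a coreset. By Helly's theorem, $d+1$ points witness it exactly under any norm on $\mathbb R^d$. The question is whether a small error allows the number of points to be independent of $d$.

The answer depends on the norm. It is positive in Euclidean space [1, 2], but negative when the ball is replaced by a general convex body [3]. Carmel, Guo, Jiang and Krauthgamer [4] studied the $\ell_1$ norm. They showed that coresets preserving the optimal *centers* may need exponentially many points in $d$, whereas the optimal *value* can be preserved by a number of points independent of $d$. The latter theorem answered a question from [3] and has the most involved proof in their paper. It is the theorem that we reprove here.

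### 1.1 Problem setup

Throughout, an *instance* is a finite nonempty set $P\subset\mathbb R^d$. Write
$$\operatorname{cost}(c,P):=\max_{p\in P}\|p-c\|_1,\qquad \operatorname{opt}(P):=\min_{c\in\mathbb R^d}\operatorname{cost}(c,P).$$
Passing to a subset cannot increase $\operatorname{opt}$, so only one inequality is needed in the following definition.

▶ **Definition 1.1** (Value-Preserving Coreset [4]). *A nonempty $Q\subseteq P$ is called a* value-preserving $\epsilon$-coreset *of $P$ when $\operatorname{opt}(P)\le(1+\epsilon)\operatorname{opt}(Q)$.*

### 1.2 Our results

**Upper bound.** The next theorem implies [4, Theorem 1.6], where the size bound is $O(\epsilon^{-2}\log\frac1\epsilon)$.

▶ **Theorem 1.2.** *For every $\epsilon>0$, every instance $P\subset\mathbb R^d$ of 1-center in $\ell_1$ has a value-preserving $\epsilon$-coreset with at most $\lceil(1+1/\epsilon)^2\rceil$ points.*

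The proof appears in Section 2. We keep from [4] the idea of sampling from an optimal dual solution, and replace the analysis.

In [4], each sample is a point together with a sign vector, and the samples are turned into a feasible solution of a dual linear program. This requires recentering the input and flipping carefully chosen signs in every coordinate. The loss is then controlled by Hoeffding's inequality, a decoupling argument, and the inequalities of Markov and Chebyshev.

We construct no dual solution for the sample, so there is nothing to repair. Instead, we follow the sample's 1-median cost as points arrive. Adding a point to an *odd* number of points raises this cost by the full distance from the new point to their median. By duality, that distance is at least $\operatorname{opt}(P)$ in expectation. Hence the gap between $\operatorname{opt}(P)$ and the expected cost per point shrinks by a factor $1-1/t$ at each even step $t$. By symmetry, it does not grow at odd steps. After $m$ steps, the relative gap is at most
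$$\beta_m:=\prod_{j=1}^{\lfloor m/2\rfloor}\frac{2j-1}{2j}\ \le\ \Bigg(\prod_{j=1}^{\lfloor m/2\rfloor}\frac{2j-1}{2j+1}\Bigg)^{1/2}\ \le\ \frac1{\sqrt m}.\tag{1}$$
Here the first inequality uses $(2j)^2\ge(2j-1)(2j+1)$, and the second product telescopes.

**Lower bound.** In the worst case, this argument loses nothing.

▶ **Theorem 1.3.** *For $\epsilon>0$, let $m(\epsilon)$ be the least $m$ such that every instance of 1-center in $\ell_1$, in every dimension, has a value-preserving $\epsilon$-coreset with at most $m$ points. Then*
$$m(\epsilon)=\min\Big\{m\ge1:\ \beta_m\le\frac{\epsilon}{1+\epsilon}\Big\}.$$
*In particular, $m(\epsilon)=(2/\pi+o(1))/\epsilon^2$ as $\epsilon\to0$.*

The matching instances are given in Section 2.2, which is not needed for Theorem 1.2.

### 1.3 Related work

Sampling for 1-median in $\ell_1$ has been studied in its own right. Danos [6] obtained weak coresets of size $O(\epsilon^{-2}\log\frac1\epsilon)$. Carmel and Krauthgamer [5] recently showed that $O(\epsilon^{-2})$ uniform samples give, with constant probability, the stronger guarantee of a stable coreset. They embed $\ell_1$ into squared Hilbert distance and bound the variance of the sample mean. Combining their estimate with Lemma 2.2 below offers another route to an $O(\epsilon^{-2})$ bound for 1-center, although we have not seen this stated. Our recurrence needs neither the embedding nor the variance bound, and it gives the exact constant.

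The ingredients of our proof are classical. Lemma 2.2 is a case of the minimax theorem. Lemma 2.4 comes from the textbook pairing proof that a median minimizes the sum of distances. Inequality (4) is the monotonicity of sample-average optima, known in stochastic programming from Mak, Morton and Wood [9]. We prove all three for completeness. Our contribution is to combine them into a recurrence and to show that it is tight.

Coordinatewise medians also appear in Li's work on Jung constants of $\ell_1^d$ [8], which compares the radius of a set with its diameter. Finally, Theorem 1.2 can be read as a dimension-free approximate Helly theorem for $\ell_1$ balls of equal radius. Ivanov and Kadets [7] show that the analogous statement for general convex subsets of the $\ell_1$ unit ball fails.

## 2 Value-preserving coresets

▶ **Theorem 2.1.** *For every instance $P\subset\mathbb R^d$ and integer $m\ge1$, some nonempty $Q\subseteq P$ with $|Q|\le m$ satisfies*
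$$\operatorname{opt}(Q)\ \ge\ (1-\beta_m)\operatorname{opt}(P)\ \ge\ \Big(1-\frac1{\sqrt m}\Big)\operatorname{opt}(P).$$

Theorem 1.2 follows by taking $m=\lceil(1+1/\epsilon)^2\rceil$, for which $1-1/\sqrt m\ge1/(1+\epsilon)$. Taking $m=\lceil1/\epsilon^2\rceil$ gives the factor $1-\epsilon$ of [4, Theorem 4.1]. Fix $P$ and write $r:=\operatorname{opt}(P)$.

**The sampling distribution.** Every center is at distance at least $r$ from some input point. By convexity, a single random input point achieves this in expectation against all centers.

▶ **Lemma 2.2.** *There is a probability distribution $\mu$ on $P$ such that*
$$\forall c\in\mathbb R^d,\qquad \mathbb E_{p\sim\mu}\|p-c\|_1\ge r.\tag{2}$$

**Proof.** The set
$$K:=\{y\in\mathbb R^P:\ \exists c\in\mathbb R^d\ \ \forall p\in P,\ \ y_p\ge\|p-c\|_1-r\}$$
is convex, because the norm is convex. By the definition of $r$, it is disjoint from the open negative orthant. A separating hyperplane thus gives a nonzero $\mu\in\mathbb R^P$ with $\mu\ge0$ and $\mu\cdot y\ge0$ for all $y\in K$. Scale $\mu$ to sum to $1$, and take $y_p=\|p-c\|_1-r$. ◀

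**Coreset algorithm.** The coreset is a sample from $\mu$.

> **Algorithm 1** Coreset with at most $m$ points.
> 1. Find a distribution $\mu$ satisfying (2).
> 2. Draw $p^1,\dots,p^m$ independently from $\mu$.
> 3. Return $Q:=\{p^1,\dots,p^m\}$.

▶ **Remark 2.3.** As in [4], the construction is efficient. Consider the polynomial-size linear program that minimizes $R$ subject to $y_{p,i}\ge\pm(p_i-c_i)$ and $\sum_i y_{p,i}\le R$. Optimal dual multipliers of the last $|P|$ constraints form a suitable $\mu$. Moreover, the proof below bounds the expectation of the nonnegative variable $r-\operatorname{opt}(Q)$ by $r/\sqrt m$. By Markov's inequality, $m\ge25/\epsilon^2$ samples therefore give $\operatorname{opt}(Q)\ge(1-\epsilon)r$ with probability at least $0.8$.

### 2.1 Proof of Theorem 2.1: Analysis of Algorithm 1

For a finite sequence $Z$ of points, possibly with repetitions, denote its 1-median cost by
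$$M(Z):=\min_{c\in\mathbb R^d}\sum_{z\in Z}\|z-c\|_1 .$$
The next lemma is the only step of the proof that is specific to $\ell_1$.

▶ **Lemma 2.4.** *Let $Z$ have odd length, and let $z^*$ be its coordinatewise median. Then appending any point $p\in\mathbb R^d$ gives*
$$M(Z,p)\ge M(Z)+\|p-z^*\|_1.$$

**Proof.** We claim that for every $c\in\mathbb R^d$,
$$\sum_{z\in Z}\|z-c\|_1\ \ge\ \sum_{z\in Z}\|z-z^*\|_1+\|z^*-c\|_1.\tag{3}$$
Both sides are sums over coordinates, so we may assume $d=1$. Pair the smallest entry of $Z$ with the largest, the second smallest with the second largest, and so on, until only $z^*$ remains. Each pair $a\le z^*\le b$ satisfies
$$|a-c|+|b-c|\ge b-a=|a-z^*|+|b-z^*|,$$
and the unpaired entry contributes $|z^*-c|$ to the left side. This proves (3).

Now add $\|p-c\|_1$ to both sides of (3). By the triangle inequality, the right side becomes at least $M(Z)+\|p-z^*\|_1$. Minimizing the left side over $c$ proves the lemma. ◀

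**Proof of Theorem 2.1.** Let
$$a_t:=\frac1t\,\mathbb E\,M(p^1,\dots,p^t),$$
so that $a_1=0$. The maximum distance to a center is at least the average distance, and hence $\mathbb E\operatorname{opt}(Q)\ge a_m$. We bound the gap $r-a_t$ one step at a time.

*The gap never grows.* Let $t\ge2$. Take an optimal 1-median center of $p^1,\dots,p^t$, and use it for each of the $t$ subsequences that omit one point. Every distance is counted $t-1$ times, so
$$\sum_{j=1}^t M\big((p^i)_{i\le t,\ i\ne j}\big)\le(t-1)\,M(p^1,\dots,p^t).$$
Each subsequence is distributed as $(p^1,\dots,p^{t-1})$. Taking expectations gives $a_{t-1}\le a_t$, that is,
$$r-a_t\le r-a_{t-1}.\tag{4}$$

*The gap shrinks at even steps.* Let $t$ be even, and let $z^*$ be the coordinatewise median of $p^1,\dots,p^{t-1}$. Since $p^t$ is independent of $z^*$, (2) gives $\mathbb E\|p^t-z^*\|_1\ge r$. Lemma 2.4 then yields $t\,a_t\ge(t-1)a_{t-1}+r$, that is,
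$$r-a_t\le\frac{t-1}{t}\,(r-a_{t-1}).\tag{5}$$

Start from $r-a_1=r$, and apply (5) at even steps and (4) at odd steps. This gives $r-a_m\le\beta_m r$. Thus $\mathbb E\operatorname{opt}(Q)\ge(1-\beta_m)r$, and some outcome $Q$ attains at least this value. The second inequality in the theorem follows from (1). ◀

### 2.2 Lower bound for value-preserving ε-coresets

The tight instance is the standard Rademacher system in $\ell_1$.

▶ **Proposition 2.5.** *For every $n\ge1$ there is a set $P_n\subset\mathbb R^{2^n}$ of $n$ points such that every nonempty $Q\subseteq P_n$ has $\operatorname{opt}(Q)=1-\beta_{|Q|}$.*

**Proof.** Identify a function $f:\{\pm1\}^n\to\mathbb R$ with the vector $(2^{-n}f(x))_x$. The $\ell_1$ distance between $f$ and $g$ is then $\mathbb E|f(x)-g(x)|$, for uniformly random $x$. Let $P_n$ consist of the functions $x_1,\dots,x_n$, and by symmetry assume $Q=\{x_1,\dots,x_k\}$.

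Consider the center $f(x):=\operatorname{sgn}(x_1+\dots+x_k)$, where $\operatorname{sgn}(0)=0$. It is a median of $Q$ in every coordinate, so it minimizes the average distance to $Q$. By symmetry it is equidistant from all points of $Q$, so it also minimizes the maximum distance. Therefore
$$\operatorname{opt}(Q)=\mathbb E|x_1-f(x)|=1-\mathbb E[x_1f(x)].$$
Writing $S:=x_2+\dots+x_k$, we have
$$\mathbb E[x_1f(x)]=\tfrac12\,\mathbb E[\operatorname{sgn}(S+1)-\operatorname{sgn}(S-1)]=\Pr[S=0]+\tfrac12\Pr[|S|=1].$$
For $k=2s+1$, this equals $\binom{2s}{s}4^{-s}$. For $k=2s$, it equals $\binom{2s-1}{s}2^{1-2s}$, which is again $\binom{2s}{s}4^{-s}$. In both cases the value is $\prod_{j=1}^s\frac{2j-1}{2j}=\beta_k$. ◀

**Proof of Theorem 1.3.** The condition $\beta_m\le\epsilon/(1+\epsilon)$ is equivalent to $(1+\epsilon)(1-\beta_m)\ge1$. When it holds, $m$ points suffice by Theorem 2.1.

When it fails, use $\beta_n\to0$ to choose $n$ with $(1+\epsilon)(1-\beta_m)<1-\beta_n$. The sequence $\beta_k$ is nonincreasing, so by Proposition 2.5 every nonempty $Q\subseteq P_n$ with $|Q|\le m$ satisfies
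$$(1+\epsilon)\operatorname{opt}(Q)\le(1+\epsilon)(1-\beta_m)<\operatorname{opt}(P_n).$$
Hence $m$ points do not suffice. The asymptotic statement follows from Wallis's formula, $\beta_m\sim\sqrt{2/(\pi m)}$. ◀
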